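\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\price}{price}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\objs}{\mathcal{O}}
\newcommand{\allbids}{\mathcal{A}}
\newcommand{\bids}{\mathcal{B}}

\title{Time versus Revenue in Combinatorial Auctions\\ of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the bids of a combinatorial auction are connected subsets of an object
graph of treewidth $k$, the opportunity cost algorithm of Akcoglu, Aspnes,
DasGupta, and Kao approximates the best revenue within a factor of $k+1$.
We ask how much time it costs to do better, for fixed $k\ge 2$. Time is
measured in the number $n$ of bids, ignoring factors polynomial in the number
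of objects, and the lower bounds assume the Strong Exponential Time
Hypothesis. No ratio below $k+1$ is possible in time $n^{2-\delta}$ for any
$\delta>0$. For every integer $c$ with $2\le c\le k$, the ratio $(k+1)/c$ is
possible in time $n^c$, and no smaller ratio is possible in time
$n^{c-\delta}$. Thus the exponent needed for any given ratio is determined to
within one. For object graphs of treedepth $d$, the best ratio in time
$n^\theta$ (as an infimum) is exactly $(d-1)/\lceil\theta\rceil$ for every
non-integer $\theta$ between $8$ and $d-1$.
\end{abstract}

\section{Introduction}
\label{section-intro}

In a \emph{combinatorial auction}, a set $\objs$ of $m$ objects is for sale,
and each of $n$ bids names a nonempty subset of $\objs$ and a price. The
auctioneer wants a \emph{consistent} (pairwise disjoint) set of bids whose
total price, or \emph{revenue}, is as large as possible. Equivalently, she
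wants a maximum weight independent set in the \emph{bid graph}, where two
bids are adjacent if they share an object.

Suppose that the objects are the track segments of a railway. A buyer has
little use for segments that do not join up, so each bid will be a connected
subset of an \emph{object graph} that records which segments touch. Akcoglu,
Aspnes, DasGupta, and Kao~\cite[Theorems 3 and 9]{AADK} showed that if this
graph has treewidth $k$, then their opportunity cost algorithm recovers at
least a $1/(k+1)$ fraction of the optimal revenue, in time linear in the size
of the bid graph. Conitzer, Derryberry, and Sandholm~\cite{CDS} later showed
how to recover all of it in time about $n^{k+1}$. Our auctioneer, who has a
modest railway and a great many bids, may find the first guarantee too weak
and the second algorithm too slow. What can she get in between?

Since the problem is in $P$ for each fixed $k$, the answer has to refer to
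the degree of the polynomial. We say that an algorithm has \emph{exponent}
$\theta$ if it runs in time $O(n^\theta m^a)$ for some constant $a$, and
\emph{ratio} $r$ if it returns a consistent set of revenue at least $\OPT/r$,
where $\OPT$ is the optimal revenue.\footnote{The input is the object graph
and the list of bids. Prices are positive integers, and arithmetic on prices
and indices takes unit time. The parameters $k$, $d$, $c$, $\theta$, $r$, and
$\epsilon$ are constants throughout. A randomized algorithm must meet its
ratio with probability at least $2/3$.}
Our lower bounds assume the Strong Exponential Time Hypothesis (SETH), which
is stated in Section~\ref{section-seth}.

In Section~\ref{section-thin} we observe that truncating the exact dynamic
program gives ratio $(k+1)/c$ with exponent $c$, for each integer
$c=1,\dots,k+1$. Our main result, in Section~\ref{section-lower}, is that
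under SETH, for $2\le c\le k$, \emph{no algorithm has both a smaller ratio
than $(k+1)/c$ and a smaller exponent than $c$}
(Theorem~\ref{theorem-main}). At the fast end we prove more. For $k\ge2$,
every ratio below the $k+1$ of~\cite{AADK} needs exponent at least $2$, even
with unit prices (Theorem~\ref{theorem-quadratic}), while exponent $2$ is
enough to halve the ratio. Let $\rho_k(\theta)$ be the infimum of the ratios
achievable with exponent $\theta$. For $k\ge2$, under SETH, we get
\begin{equation}
\label{eqn-tradeoff}
\rho_k(\theta)=k+1\quad(1\le\theta<2),
\qquad
\frac{k+1}{\lfloor\theta\rfloor+1}\le\rho_k(\theta)\le
\frac{k+1}{\lfloor\theta\rfloor}\quad(2\le\theta<k+1).
\end{equation}

We do not close the remaining gap of one step for treewidth. In
Section~\ref{section-depth} we close it for object graphs of bounded
\emph{treedepth}, at every non-integer exponent above $8$. Our hard instances
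have bounded treedepth, and it follows that for $c\ge8$ no exponent larger
than $c$ can be proved from them.

The closest earlier lower bound that we know comes from the work of
Chalermsook et al.~\cite{CCKLMNT}. Under the Gap Exponential Time Hypothesis,
they show that telling graphs with a $k$-clique from graphs with no
$c$-clique takes time $n^{\Omega(c)}$. Encoding cliques as consistent sets of
bids shows that a ratio of about $k/c$ needs a polynomial of degree
$\Omega(c)$ in the input size. The constant is unspecified, so this neither
locates the tradeoff nor says whether $k+1$ can be improved in linear time.
The situation is quite different when each bid has at most $k$ objects and
there is no object graph. There the best polynomial-time ratio is
$(1/4+o(1))k$ unless $NP\subseteq BPP$, and a polynomial of fixed degree
already attains it~\cite{HM}.

Our reductions start from the split-and-list method of
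Williams~\cite{Williams} and P\u{a}tra\c{s}cu and Williams~\cite{PW}. We
replace the parts of a truth assignment by $k+1$ Reed--Solomon shares, any
$c$ of which determine it, as in Rabin's information dispersal~\cite{Rabin}.
The shares are tested by the set disjointness protocol of Aaronson and
Wigderson~\cite{AW}. That protocol was brought to fine-grained
inapproximability by Abboud, Rubinstein, and Williams~\cite{ARW}, and their
method was extended to many players by Karthik, Laekhanukit, and
Manurangsi~\cite{KLM}. The obstacle in an auction is that conflicts involve
only two bids at a time, and that the auctioneer can reject any bid that we
appoint as referee. We overcome it by arranging the bids in a tree, where
every bid both holds a share and referees the bids above it. Whichever $c+1$
bids are accepted along a path, the last one tests the other $c$.

Section~\ref{section-open} lists some questions that remain.

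\section{Thin sets of bids}
\label{section-thin}

This section gives the upper bound in~(\ref{eqn-tradeoff}). It combines a
dynamic program like that of~\cite{CDS} with the familiar device of
partitioning a solution and keeping its best parts (see, for
example,~\cite{Halldorsson}).

\subsection{The algorithm}

A \emph{tree decomposition} of the object graph is a tree $T$ with a
\emph{bag} $V_t\subseteq\objs$ at each node $t$, such that every edge lies in
some bag and the bags containing any given object form a nonempty subtree.
The treewidth is at most $k$ if the bags can be chosen with size at most
$k+1$. For fixed $k$, such a decomposition with $O(m)$ nodes can be found in
linear time~\cite{Bodlaender}. Root it arbitrarily.

Let $\allbids_t$ be the set of bids that meet $V_t$. Because a bid $A$ is
connected, the nodes $t$ with $A\in\allbids_t$ form a subtree $T_A$. Call a
consistent set of bids \emph{$c$-thin} if it has at most $c$ members in each
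$\allbids_t$. A \emph{state} at $t$ is a consistent subset of $\allbids_t$ of
size at most $c$. A state $\sigma$ at $t$ \emph{agrees} with a state $\tau$
at a child $u$ if $\sigma\cap\allbids_u=\tau\cap\allbids_t$. We write
$\price(\sigma)$ for the total price of $\sigma$. The algorithm
\textsc{Thin} has two stages.

\begin{enumerate}
\item[TH1] Working up from the leaves, compute for each state $\sigma$ at
each node $t$
\[
F(t,\sigma)=\price(\sigma)+\sum_{u\text{ child of }t}\;
\max_{\tau\text{ agrees with }\sigma}
\bigl(F(u,\tau)-\price(\tau\cap\allbids_t)\bigr).
\]
\item[TH2] Choose a state maximizing $F$ at the root, follow the maximizing
choices down the tree, and return the union of the chosen states.
\end{enumerate}

\subsection{Approximation ratio and running time}

\begin{theorem}
\label{theorem-thin}
For $1\le c\le k+1$, \textsc{Thin} has ratio $(k+1)/c$ and exponent $c$ on
connected bids in object graphs of treewidth at most $k$.
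\end{theorem}
\begin{proof}
Choose one state at each node so that parents and children agree. Since $T_A$
is connected, a bid $A$ then appears at every node of $T_A$ or at none. Two
intersecting bids lie in a common $\allbids_t$, so the union of the states is
consistent and $c$-thin. Every $c$-thin set arises in this way, and TH1
counts each of its bids once, at the root of $T_A$. Thus \textsc{Thin}
returns a $c$-thin set of maximum revenue.

Now take an optimal consistent set. At most $k+1$ of its bids meet any bag.
Consider its bids in order of increasing depth of the root of $T_A$. Every
earlier subtree that meets $T_A$ contains the root of $T_A$, so there are at
most $k$ of them. We can therefore color the bids greedily with $k+1$ colors
so that bids of the same color have disjoint subtrees. The $c$ most valuable
colors form a $c$-thin set of revenue at least $c\cdot\OPT/(k+1)$.

There are $O((|\allbids_t|+1)^c)$ states at $t$. For each child $u$, one pass
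over the states $\tau$ at $u$ records the best value for each possible
$\tau\cap\allbids_t$, after which each maximum in TH1 is a table lookup. The
total time is $n^c m^{O(1)}$.
\end{proof}

In particular, $c=1$ gives the ratio of~\cite{AADK} without constructing the
bid graph.

\section{Lower bounds}
\label{section-lower}

Throughout this section $k\ge2$ and $K=k+1$.\footnote{When $k=1$ the bid
graph is chordal, and the opportunity cost algorithm is exact~\cite{AADK}.}
We write $[K]=\{1,\dots,K\}$. For later use we also keep track of treedepth.
A graph has \emph{treedepth} at most $d$ if its nodes can be arranged in a
rooted forest with $d$ levels so that every edge joins a node to one of its
ancestors.

\subsection{From formulas to shares}
\label{section-seth}

SETH~\cite{IP} states that for every $\delta>0$ there is a $w$ such that
satisfiability of $w$-CNF formulas on $N$ variables cannot be decided in time
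$O(2^{(1-\delta)N})$. We assume it for randomized algorithms. Our reductions
are deterministic, so deterministic SETH suffices to rule out deterministic
algorithms. The sparsification lemma~\cite{IPZ} says that for fixed $w$ and
$\gamma>0$, a $w$-CNF formula can be written, in time $2^{\gamma N}N^{O(1)}$,
as a disjunction of at most $2^{\gamma N}$ $w$-CNF formulas on the same
variables with $O(N)$ clauses each. We call such formulas \emph{sparse}.
Hidden constants below may depend on $w$ and $\gamma$.

\begin{lemma}
\label{lemma-transfer}
Let $c\ge2$ and $r_0>1$. Suppose that from any sparse formula $\varphi$ on
$N$ variables we can construct, in time $2^{N/c+o(N)}$, a number $R>0$ and a
list of $2^{o(N)}$ auctions, each with at most $2^{N/c+o(N)}$ bids and
$N^{O(1)}$ objects, such that
\begin{enumerate}
\item if $\varphi$ is satisfiable, some auction in the list has
$\OPT\ge(r_0-o(1))R$;
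\item if $\varphi$ is unsatisfiable, every auction in the list has
$\OPT\le R$.
\end{enumerate}
Then under SETH no algorithm for these auctions has ratio $r<r_0$ and
exponent $\theta<c$.
\end{lemma}
\begin{proof}
We may assume $\theta\ge1$. Sparsify a given $w$-CNF formula with
$\gamma=(1-\theta/c)/2$, and run the algorithm on every resulting auction.
Accept if some run returns a consistent set of revenue greater than $R$. An
unsatisfiable formula is never accepted. For large $N$, a satisfiable formula
is accepted with probability at least $2/3$. The time is
$2^{(\gamma+\theta/c+o(1))N}=2^{(1-\gamma+o(1))N}$, and $\gamma$ does not
depend on $w$.
\end{proof}

The next lemma distributes an assignment among $K$ players. Each player holds
only a $1/c$ fraction of the bits, but any $c$ players together can check the
whole formula.

\begin{lemma}
\label{lemma-shares}
Let $2\le c\le K$, and let $\varphi$ be a sparse formula on $N$ variables.
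There are an integer $L=\Theta(\sqrt N)$, a set $\Sigma$ of $O(2^{N/c})$
\emph{shares}, and sets $X_i(s)\subseteq[L]^2$ for $i\in[K]$ and
$s\in\Sigma$, each computable in time $N^{O(1)}$, with the following
properties.
\begin{enumerate}
\item If $\varphi$ is satisfiable, there are $s_1,\dots,s_K\in\Sigma$ such
that $\bigcap_{i\in Q}X_i(s_i)=\emptyset$ for every $c$-element set
$Q\subseteq[K]$.
\item If $\varphi$ is unsatisfiable, then
$\bigcap_{i\in Q}X_i(s_i)\ne\emptyset$ for every $c$-element set
$Q\subseteq[K]$ and every choice of shares $s_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a power of two $q=2^b\ge K$ and distinct elements $a_1,\dots,a_K$ of
$\F_q$. Divide the variables into $D=\lceil N/(cb)\rceil$ blocks of $cb$
variables, padding the last block. Read an assignment to a block as the $c$
coefficients of a polynomial over $\F_q$ of degree less than $c$. A full
assignment is then a tuple $x=(f_1,\dots,f_D)$ of polynomials. Its $i$-th
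share is $(f_1(a_i),\dots,f_D(a_i))$, an element of $\Sigma=\F_q^D$. Note
that $|\Sigma|\le q\,2^{N/c}$.

A \emph{pattern} consists of a clause and an assignment, falsifying that
clause, to the blocks that the clause touches. Each clause has at most
$q^{cw}$ patterns, so there are $O(N)$ in all. Identify them with distinct
cells of $[L]^2$, for some $L=\Theta(\sqrt N)$. Put a pattern in $X_i(s)$ if,
for each block $j$ that it assigns, the polynomial it gives to block $j$
takes at $a_i$ the value in coordinate $j$ of $s$. Cells that are not
patterns belong to no $X_i(s)$.

Fix $Q$ and shares $(s_i)_{i\in Q}$. A polynomial of degree less than $c$ can
be prescribed freely at $c$ points, and is determined by those values. So
exactly one assignment $x$ has $i$-th share $s_i$ for all $i\in Q$, and a
pattern lies in $\bigcap_{i\in Q}X_i(s_i)$ if and only if $x$ extends it.
Hence the intersection is empty if and only if $x$ satisfies $\varphi$. This
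proves the second property. For the first, take the $K$ shares of a
satisfying assignment.
\end{proof}

\subsection{Beating $k+1$ takes quadratic time}

For $c=2$, the intersections in Lemma~\ref{lemma-shares} are already
conflicts between bids.

\begin{theorem}
\label{theorem-quadratic}
Assume SETH, and let $k\ge2$. No algorithm for connected bids in object
graphs of treewidth at most $k$ has ratio $r<k+1$ and exponent $\theta<2$.
This holds even if all prices are $1$ and the object graph has treedepth at
most $k+2$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lemma-shares} with $c=2$. Create objects $h_1,\dots,h_K$,
called \emph{hubs}. For each pair $\{i,j\}\subseteq[K]$ and each cell
$P\in[L]^2$, create an object $(\{i,j\},P)$ adjacent to $h_i$ and $h_j$ only.
One bag holding all the hubs, with a bag of size $3\le K$ attached for each
other object, shows that the treewidth is at most $k$. A path of hubs with
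the other objects as leaves below it shows that the treedepth is at most
$K+1$.

For each $i\in[K]$ and $s\in\Sigma$, place a bid of price $1$ on the
connected set
\[
A_{i,s}=\{h_i\}\cup\{(\{i,j\},P): j\ne i,\ P\in X_i(s)\}.
\]
Two bids with the same $i$ conflict at $h_i$. For $i\ne j$, the bids
$A_{i,s}$ and $A_{j,s'}$ conflict exactly when $X_i(s)$ meets $X_j(s')$. So
$\OPT=K$ if $\varphi$ is satisfiable, and $\OPT=1$ otherwise. There are
$O(2^{N/2})$ bids and $O(N)$ objects, and Lemma~\ref{lemma-transfer} applies
with $c=2$, $R=1$, and $r_0=K$.
\end{proof}

\subsection{Larger exponents}
\label{section-tree}

Now fix $2\le c\le k$, and take $L$, $\Sigma$, and $X_i(s)$ from
Lemma~\ref{lemma-shares}. We first turn the $c$-wise intersections into
polynomials, following~\cite{AW}. Let $p$ be a prime with $L^2<p\le2L^2$. For
$i\in[K]$, $s\in\Sigma$, and $j\in[L]$, let $e_{i,s,j}$ be the polynomial
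over $\F_p$ of degree less than $L$ whose value at each $z\in[L]$ is $1$ if
$(z,j)\in X_i(s)$ and $0$ otherwise. Given a $c$-element set $Q\subseteq[K]$
and shares $\mathbf s=(s_i)_{i\in Q}$, define
\[
g_{Q,\mathbf s}(z)=\sum_{j\in[L]}\prod_{i\in Q}e_{i,s_i,j}(z).
\]
This polynomial has degree less than $cL$, and
\begin{equation}
\label{eqn-count}
\sum_{z\in[L]}g_{Q,\mathbf s}(z)\equiv
\Bigl|\bigcap_{i\in Q}X_i(s_i)\Bigr|\pmod p.
\end{equation}
Since $p>L^2$, the sum vanishes exactly when the intersection is empty.

A \emph{claim} is a family $(g_Q)$ of polynomials over $\F_p$, one for each
$c$-element set $Q\subseteq[K]$, each having degree less than $cL$ and
satisfying $\sum_{z\in[L]}g_Q(z)=0$. There are at most
$p^{2^KcL}=2^{O(\sqrt N\log N)}$ claims. We build one auction for each.

\paragraph{Objects.}
Take a complete $p$-ary tree with levels $1,\dots,K$, the root being at level
$1$. Label the children of each internal node by the elements of $\F_p$, and
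write $z_v$ for the label of $v$. Every node of this tree is an object, again
called a hub. For each hub $v$, each proper ancestor $u$ of $v$, each
$j\in[L]$, and each $a\in\F_p$, there is a \emph{check object} $(u,v,j,a)$.
It is adjacent to $u$ and $v$, and the object graph has no other edges.

\paragraph{Bids.}
Let $v$ be a hub at level $\ell$. A \emph{report} at $v$ is an array
$y=(y_{i,j})$ over $\F_p$, indexed by $1\le i<\ell$ and $j\in[L]$, such that
\begin{equation}
\label{eqn-report}
\sum_{j\in[L]}\prod_{i\in Q}y_{i,j}=g_Q(z_v)
\qquad\text{for every $c$-element set }Q\subseteq[\ell-1].
\end{equation}
For $\ell\le c$ this condition is vacuous. For each share $s$ and each report
$y$ at $v$ there is a bid $A(v,s,y)$ of price $p^{K-\ell}$. It consists of
\begin{enumerate}
\item the hub $v$;
\item for each proper descendant $v'$ of $v$ and each $j\in[L]$, the object
$(v,v',j,e_{\ell,s,j}(z_{v'}))$;
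\item for each $i<\ell$ and each $j\in[L]$, all objects $(u,v,j,a)$ with
$a\ne y_{i,j}$, where $u$ is the ancestor of $v$ at level $i$.
\end{enumerate}
Every check object in this bid is adjacent to $v$, so the bid is connected.

Two bids at the same hub conflict. Bids at two hubs, neither of which is an
ancestor of the other, are disjoint. Finally, let $u$ be a proper ancestor of
$v$, at level $i$. Bids at $u$ and $v$ can share only objects of the form
$(u,v,j,a)$, and so
\begin{equation}
\label{eqn-disjoint}
A(u,s,y')\cap A(v,s',y)=\emptyset
\quad\Longleftrightarrow\quad
y_{i,j}=e_{i,s,j}(z_v)\text{ for all }j\in[L].
\end{equation}
In other words, the report of an accepted bid must be truthful about every
accepted bid above it.

\begin{lemma}
\label{lemma-size}
The object graph has treewidth at most $k$ and treedepth at most $k+2$. The
auction has $N^{O(1)}$ objects and at most $2^{N/c+o(N)}$ bids, and it can be
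constructed in time $2^{N/c+o(N)}$.
\end{lemma}
\begin{proof}
Give each node $v$ of the $p$-ary tree the bag consisting of $v$ and its
ancestors. For each check object $(u,v,j,a)$, attach to this bag a new bag
containing $u$, $v$, and the check object. This is a tree decomposition with
bags of size at most $\max(K,3)=K$. Making each check object $(u,v,j,a)$ a
child of $v$ shows that the treedepth is at most $K+1$.

There are at most $Kp^{K-1}$ hubs and at most $KLp$ times as many check
objects. Each hub has at most $|\Sigma|\,p^{KL}=2^{N/c+O(\sqrt N\log N)}$
candidate pairs $(s,y)$. Each pair can be tested against~(\ref{eqn-report})
and turned into a bid in time $N^{O(1)}$.
\end{proof}

\begin{lemma}
\label{lemma-yes}
If $\varphi$ is satisfiable, then $\OPT\ge Kp^{K-1}$ for some claim.
\end{lemma}
\begin{proof}
Take $s_1,\dots,s_K$ from Lemma~\ref{lemma-shares}, and for each $Q$ let
$g_Q=g_{Q,\mathbf s}$ with $\mathbf s=(s_i)_{i\in Q}$.
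By~(\ref{eqn-count}) this is a claim. At each hub $v$, of level $\ell$ say,
the array $y_{i,j}=e_{i,s_i,j}(z_v)$ satisfies~(\ref{eqn-report}). Accept
$A(v,s_\ell,y)$. By~(\ref{eqn-disjoint}) the accepted bids are consistent.
Each level $\ell$ contributes $p^{\ell-1}$ bids of price $p^{K-\ell}$.
\end{proof}

\begin{lemma}
\label{lemma-no}
If $\varphi$ is unsatisfiable, then $\OPT\le c\,(1+K2^K/L)\,p^{K-1}$ for
every claim.
\end{lemma}
\begin{proof}
Fix a claim and a consistent set $\bids$. Call a hub \emph{occupied} if
$\bids$ has a bid there; it can have at most one. Choose a uniformly random
path from the root to a leaf, and let $Z$ be the number of occupied hubs on
it. A hub at level $\ell$ lies on the path with probability $p^{1-\ell}$, so
\[
\price(\bids)=p^{K-1}\,\mathbb E[Z].
\]

Fix a set of $c+1$ levels. Let $\ell$ be the largest, and let $Q$ consist of
the other $c$. We show that the hubs of the path at these levels are all
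occupied with probability at most $c/L$. Condition on the path down to level
$\ell-1$, and suppose that its hubs at the levels in $Q$ are occupied. The
shares $\mathbf s=(s_i)_{i\in Q}$ of their bids are now fixed, while the
label $z_v$ of the next hub $v$ is still uniform in $\F_p$. If $v$ is
occupied by a bid with report $y$, then~(\ref{eqn-report})
and~(\ref{eqn-disjoint}) give
\[
g_Q(z_v)=\sum_{j\in[L]}\prod_{i\in Q}y_{i,j}
=\sum_{j\in[L]}\prod_{i\in Q}e_{i,s_i,j}(z_v)=g_{Q,\mathbf s}(z_v).
\]
The values of $g_Q$ on $[L]$ sum to zero. By Lemma~\ref{lemma-shares}
and~(\ref{eqn-count}), those of $g_{Q,\mathbf s}$ do not. So these are
distinct polynomials of degree less than $cL$, and they agree at $z_v$ with
probability less than $cL/p<c/L$.

There are at most $2^K$ sets of levels, so $\Pr[Z>c]\le2^Kc/L$. Since
$Z\le K$ always, $\mathbb E[Z]\le c+K2^Kc/L$.
\end{proof}

\begin{theorem}
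\label{theorem-main}
Assume SETH, and let $2\le c\le k$ be integers. No algorithm for connected
bids in object graphs of treewidth at most $k$ has ratio $r<(k+1)/c$ and
exponent $\theta<c$. This holds even if all prices are at most $m$ and the
object graph has treedepth at most $k+2$.
\end{theorem}
\begin{proof}
List the auctions for all claims. Since $L\to\infty$ as $N\to\infty$,
Lemmas~\ref{lemma-size}, \ref{lemma-yes}, and~\ref{lemma-no} supply the
hypotheses of Lemma~\ref{lemma-transfer} with $r_0=K/c$ and
$R=c\,(1+K2^K/L)\,p^{K-1}$. The largest price is $p^{K-1}$, which is the
number of hubs at level $K$.
\end{proof}

Theorems~\ref{theorem-thin}, \ref{theorem-quadratic}, and~\ref{theorem-main}
prove~(\ref{eqn-tradeoff}). For its lower bound when $2\le\theta<k$, take
$c=\lfloor\theta\rfloor+1$. When $\theta\ge k$ that bound is trivial.

\subsection{When the bid graph is given}

Running times in~\cite{AADK} are measured against the size $|G|$ of the bid
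graph, counting nodes and edges. This can be quadratic in $n$, so
Theorem~\ref{theorem-quadratic} does not apply to algorithms that are allowed
time $|G|$. In that measure our results read as follows.

\begin{corollary}
\label{corollary-bid-graph}
Let $2\le c\le k$. For connected bids in object graphs of treewidth at most
$k$, ratio $(k+1)/c$ is achievable in time $|G|^{c/2}m^{O(1)}$. If $c\ge3$,
then under SETH no smaller ratio is achievable in time
$|G|^{c/2-\delta}m^{O(1)}$ for any $\delta>0$, even if $G$ is given.
\end{corollary}
\begin{proof}
The bids containing a given object form a clique, so there are at most
$\sqrt{2|G|}$ of them. Hence $|\allbids_t|\le K\sqrt{2|G|}$, and
\textsc{Thin} has $O(|G|^{c/2})$ states per node. For the lower bound, $G$
can be built in time $n^2m^{O(1)}$. A faster algorithm would thus have
exponent $\max(2,c-2\delta)<c$, contrary to Theorem~\ref{theorem-main}.
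\end{proof}

So for $k\ge3$, under SETH, the best ratio in time $|G|\,m^{O(1)}$ lies
between $(k+1)/3$ and $(k+1)/2$.

The lower bound can also be stated without auctions, for graphs of bounded
\emph{tree-independence number}~\cite{DMS}.

\begin{corollary}
Assume SETH, and let $3\le c<K$. Given an $n$-node graph and a tree
decomposition in which each bag has independence number at most $K$, a
maximum weight independent set cannot be approximated within a ratio $r<K/c$
in time $O(n^\theta)$ for any $\theta<c$.
\end{corollary}
\begin{proof}
In the construction of Section~\ref{section-tree}, give each hub $v$ the bag
of all bids at $v$ and its ancestors. This is a tree decomposition of the bid
graph in which each bag is a union of at most $K$ cliques. Both the graph and
the decomposition can be built with exponent $2<c$, so the proof of
Theorem~\ref{theorem-main} applies.
\end{proof}

\section{Object graphs of bounded treedepth}
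\label{section-depth}

For bounded treedepth, fast matrix multiplication lets us accept one more
level of bids at little cost, much as it does for small dominating
sets~\cite{EG,PW}. We use two facts. Square matrices of order $M$ can be
multiplied in time $M^{\omega+o(1)}$, where $\omega<2.372$~\cite{ADVXXZ}. An
$M\times M^{0.29}$ matrix and an $M^{0.29}\times M$ matrix can be multiplied
in time $M^{2+o(1)}$~\cite{Coppersmith}.

\begin{theorem}
\label{theorem-depth}
Let $2\le c\le d-2$ be integers and let $\epsilon>0$. For connected bids in
object graphs of treedepth at most $d$, ratio $(d-1)/(c+1)+\epsilon$ is
achievable with every exponent greater than $c+\omega-2$. If $c\ge8$, it is
achievable with every exponent greater than $c$.
\end{theorem}
\begin{proof}
We begin by charging each bid the opportunity cost of the single-object bids
it excludes. Let $b(o)$ be the highest price offered for $\{o\}$, or $0$ if
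there is no such bid, and let $B=\sum_{o\in\objs}b(o)$. Subtract
$\sum_{o\in A}b(o)$ from the price of each bid $A$, and discard the bids
whose price is no longer positive. Let $\OPT'$ be the new optimum. Then
$\OPT\le\OPT'+B$. Conversely, a consistent set of new revenue $W$, completed
with the best single-object bids on the unsold objects, has original revenue
$W+B$. So it suffices to approximate the new auction, in which every bid has
at least two objects. We may assume that some bid remains.

A rooted forest witnessing treedepth $d$ can be found in time $m^{O(d)}$, by
trying each root in each component recursively. The \emph{top} of a bid $A$
is an object $v\in A$ of least depth. All of $A$ lies in the subtree of $v$,
because $A$ is connected and an edge leaving that subtree must end at a
proper ancestor of $v$. It follows that the top is unique, and that the tops
of two intersecting bids lie on a common path from a root. Also, no top is a
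leaf, so all tops are at levels $1,\dots,d-1$. Hence for some levels
$\ell_1<\dots<\ell_{c+1}$, the bids with tops at these levels contain a
consistent set of revenue at least $\OPT'(c+1)/(d-1)$. We try every choice of
levels.

Fix a small $\eta>0$. Scale the prices so that the largest is $m/\eta$, and
round them down to integers. A consistent set has at most $m$ bids, so its
loss is at most $\eta\,\OPT'$ in the old units. It remains to optimize
exactly, with rounded prices, over the bids with tops at the chosen levels.

Let $\allbids(v)$ consist of the bids with top $v$ and an empty bid of price
$0$. Let $v$ be at level $\ell_j$, and for $i<j$ let $A_i\in\allbids(u_i)$,
where $u_i$ is the ancestor of $v$ at level $\ell_i$. Define
\[
F(v;A_1,\dots,A_{j-1})=
\max_{\substack{A\in\allbids(v)\\ A\cap A_i=\emptyset\text{ for all }i<j}}
\Bigl(\price(A)+\sum_{v'}F(v';A_1,\dots,A_{j-1},A)\Bigr).
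\]
Here $v'$ ranges over the descendants of $v$ at level $\ell_{j+1}$, and the
sum is empty when $j=c+1$. Bids in disjoint subtrees never conflict, so the
optimum is the sum of $F(v)$ over level $\ell_1$. An optimal set can be read
off from the tables. For $j\le c$, direct evaluation takes time
$n^cm^{O(1)}$.

For $j=c+1$, fix $v$ and an integer $1\le\pi\le m/\eta$, and let
$a=\lfloor c/2\rfloor$. Form a 0--1 matrix with a row for each tuple
$(A_1,\dots,A_a)$ and a column for each $A\in\allbids(v)$ of price at least
$\pi$. An entry is $1$ if $A$ is disjoint from every bid in the tuple. Form a
second matrix in the same way from the tuples $(A_{a+1},\dots,A_c)$, and
multiply the first by the transpose of the second. The entry indexed by
$(A_1,\dots,A_c)$ is positive exactly when $F(v;A_1,\dots,A_c)\ge\pi$.

We thus need $O(m^2)$ products of an $O(n^a)\times n$ matrix by an
$n\times O(n^{c-a})$ matrix. Each splits into $O(n^{c-2})$ square products of
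order $n$, for time $n^{c+\omega-2+o(1)}$. If $c\ge8$, then $a\ge4$ and
$n\le(n^a)^{0.29}$. In this case each product splits into $O(n^{c-2a})$
rectangular products costing $n^{2a+o(1)}$ each, for time $n^{c+o(1)}$.
Taking $\eta$ small enough gives the stated ratio.
\end{proof}

\begin{corollary}
\label{corollary-depth}
Assume SETH, and let $2<\theta<d-1$ be a non-integer. Suppose that
$\theta>8$, or that the fractional part of $\theta$ exceeds $\omega-2$. For
connected bids in object graphs of treedepth at most $d$, the infimum of the
ratios achievable with exponent $\theta$ is exactly
$(d-1)/\lceil\theta\rceil$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{theorem-depth} with
$c=\lfloor\theta\rfloor$. The lower bound is trivial if
$\lceil\theta\rceil=d-1$. Otherwise it is Theorem~\ref{theorem-main} with
$k=d-2$ and $c=\lceil\theta\rceil$.
\end{proof}

\section{Further Research}
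\label{section-open}

The first question is the gap in~(\ref{eqn-tradeoff}). For treewidth $k$ and
$2\le c\le k$, beating the ratio $(k+1)/c$ needs exponent at least $c$ under
SETH, and exponent $c+1$ suffices. The proof of Theorem~\ref{theorem-depth}
does not carry over, because in a general tree decomposition the last bid
chosen may extend into branches that the earlier bids have left.

Theorem~\ref{theorem-quadratic} uses unit prices, but
Theorem~\ref{theorem-main} needs prices that fall geometrically down the
tree. We do not know whether the same tradeoff holds when all prices are
equal.

Finally, our object graphs are not planar once $k$ is large. It would be
interesting to know how much time is needed to improve the $O(\sqrt m)$ ratio
of~\cite{AADK} for planar object graphs.

\begin{thebibliography}{99}

\bibitem{AW} S.~Aaronson and A.~Wigderson, \emph{Algebrization: a new barrier
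in complexity theory}, ACM Trans. Comput. Theory, 1 (2009).

\bibitem{ARW} A.~Abboud, A.~Rubinstein, and R.~Williams, \emph{Distributed
PCP theorems for hardness of approximation in P}, in Proc. FOCS, 2017.

\bibitem{AADK} K.~Akcoglu, J.~Aspnes, B.~DasGupta, and M.-Y. Kao,
\emph{Opportunity cost algorithms for combinatorial auctions},
arXiv:cs/0010031, 2000.

\bibitem{ADVXXZ} J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu,
and R.~Zhou, \emph{More asymmetry yields faster matrix multiplication}, in
Proc. SODA, 2025.

\bibitem{Bodlaender} H.~L. Bodlaender, \emph{A linear-time algorithm for
finding tree-decompositions of small treewidth}, SIAM J. Comput., 25 (1996).

\bibitem{CCKLMNT} P.~Chalermsook, M.~Cygan, G.~Kortsarz, B.~Laekhanukit,
P.~Manurangsi, D.~Nanongkai, and L.~Trevisan, \emph{From Gap-ETH to
FPT-inapproximability: clique, dominating set, and more}, in Proc. FOCS,
2017.

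\bibitem{CDS} V.~Conitzer, J.~Derryberry, and T.~Sandholm,
\emph{Combinatorial auctions with structured item graphs}, in Proc. AAAI,
2004.

\bibitem{Coppersmith} D.~Coppersmith, \emph{Rectangular matrix multiplication
revisited}, J. Complexity, 13 (1997).

\bibitem{DMS} C.~Dallard, M.~Milani\v{c}, and K.~\v{S}torgel, \emph{Treewidth
versus clique number. II. Tree-independence number}, J. Combin. Theory
Ser.~B, 164 (2024).

\bibitem{EG} F.~Eisenbrand and F.~Grandoni, \emph{On the complexity of fixed
parameter clique and dominating set}, Theoret. Comput. Sci., 326 (2004).

\bibitem{HM} M.~Hajiaghayi and D.~Mittal, \emph{Settling the approximability
of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection},
arXiv:2612.07662, 2026.

\bibitem{Halldorsson} M.~M. Halld\'orsson, \emph{Approximations of weighted
independent set and hereditary subset problems}, J. Graph Algorithms Appl., 4
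(2000).

\bibitem{IP} R.~Impagliazzo and R.~Paturi, \emph{On the complexity of
$k$-SAT}, J. Comput. System Sci., 62 (2001).

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane, \emph{Which problems
have strongly exponential complexity?}, J. Comput. System Sci., 63 (2001).

\bibitem{KLM} Karthik C.~S., B.~Laekhanukit, and P.~Manurangsi, \emph{On the
parameterized complexity of approximating dominating set}, J. ACM, 66 (2019).

\bibitem{PW} M.~P\u{a}tra\c{s}cu and R.~Williams, \emph{On the possibility of
faster SAT algorithms}, in Proc. SODA, 2010.

\bibitem{Rabin} M.~O. Rabin, \emph{Efficient dispersal of information for
security, load balancing, and fault tolerance}, J. ACM, 36 (1989).

\bibitem{Williams} R.~Williams, \emph{A new algorithm for optimal
2-constraint satisfaction and its implications}, Theoret. Comput. Sci., 348
(2005).

\end{thebibliography}

\end{document}
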